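# A Short Proof of a Corrected Series Expansion for AGC Systems Driven by Polynomial Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected costs in automatic generation control (AGC) are expensive to estimate by sampling wind scenarios. The main theorem of Chen, Lin, Liu and Song states that, for twice continuously differentiable costs, they equal a convergent series of deterministic terms. This paper shows that the statement is false, so it has no proof at its stated strength. We prove the expansion under additional hypotheses: the wind drift is affine, the diffusion matrix is a polynomial of degree at most two, the policy is polynomial, and the costs are polynomials or entire functions whose coefficients decay at an explicit rate. For polynomial costs, the proof is one application of Itô's formula and one matrix estimate. The decay rates are shown to be sharp in scalar models. The corrected theorem covers the Gaussian, gamma and beta wind models. For the Laplace model, the expansion fails even for a quadratic cost, but a classical covariance formula replaces it when the policy is affine and the costs are quadratic.

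## I. Introduction

Wind power fluctuations are often non-Gaussian, which makes the expected cost of an AGC policy hard to evaluate. Chen, Lin, Liu and Song [1] model the wind by a diffusion and call such an expectation a stochastic assessment function (SAF). Their Theorem 1 expands an SAF into deterministic assessment functions (DAFs), computed along the noiseless trajectory. Their argument inserts a parameter in the Feynman–Kac equation and continues the solution to complex values of that parameter. We know of no other proof. All references to [1] concern its arXiv text.

Related work includes asymptotic expansions, power series in time, and moment formulas. Small-noise expansions of expected costs go back to Fleming [2]; see [3] for a recent result on Langevin dynamics. They control a fixed number of terms as the noise vanishes, but do not give convergence at a fixed noise level. Power series in time can diverge, as Kovalevskaya showed for the heat equation [4] and Kristensen, Lee and Mele showed for more general Markov models [5]. Exact moment formulas are available when the generator preserves finite-dimensional spaces of polynomials [6], [7], and they extend to holomorphic functions under further conditions [8].

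Two questions therefore arise: 1) when is the expansion in [1] valid, and 2) how simply can it be proved? Our approach applies Itô's formula to a *partial sum* of the series, so that no regularity of the unknown SAF is needed. The ingredients are known. The use of Itô's formula is the usual verification argument of stochastic control. The invariant polynomial spaces come from [6], [7], the closest earlier work, and the factorial estimate is that of the Dyson–Phillips series [9]. The polynomial case could also be deduced from those results; here it is proved directly.

The contributions are as follows.

1. Counterexamples show that Theorem 1 of [1] is false as stated, within the Gaussian and Laplace models of that paper.
2. A short proof establishes the expansion for affine drift, a polynomial diffusion matrix of degree at most two, a polynomial policy, and polynomial or suitably restricted entire costs. These hypotheses are stronger than those stated in [1].
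3. The restriction on the costs is shown to be necessary in scalar models, in the sense of Proposition 1.

Section II gives the model, and Section III defines the series. Section IV states the corrected theorem and discusses its use in control. Section V presents the counterexamples, and Section VI concludes. The appendices contain the main proofs.

## II. Itô Model of the System

### A. Dynamics

The grid state $X_t\in\mathbb R^{N_x}$ and the wind disturbance $Z_t\in\mathbb R^{N_z}$ satisfy

$$
dX_t=(AX_t+Bu(Z_t)+CZ_t)\,dt,\qquad dZ_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dW_t. \tag{1}
$$

Write $Y_t=(X_t,Z_t)$, with initial value $y=(x,z)$, and $S_t=(X_t,u(Z_t),Z_t)$.

Throughout, $\mu$ is Lipschitz, and $u$ is continuous with polynomial growth. The process $Z$ is any solution with values in a closed set $\mathcal Z$ on which $\sigma$ is continuous with at most linear growth. The diffusion matrix $a$ is a continuous function on $\mathbb R^{N_z}$ that equals $\sigma\sigma^\top$ on $\mathcal Z$.

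A solution of a stochastic differential equation with coefficients of linear growth and a deterministic initial value has moments of all orders, bounded on bounded time intervals [10, Problem 5.3.15]. Applying this to $Z$, and variation of constants to $X$, gives

$$
\sup_{s\le T}\mathbb E|Y_s|^k<\infty\qquad\text{for all }k,T>0. \tag{2}
$$

The generator of (1) is $L+D$, where

$$
L=(Ax+Bu(z)+Cz)^\top\nabla_x+\mu(z)^\top\nabla_z,\qquad D=\tfrac12\operatorname{tr}\big(a(z)\nabla_z^2\big).
$$

### B. Wind Models

**Table I. The wind models of [1]**

| Model | $\mu(z)$ | $a(z)$ | Degree of $a$ |
|---|---|---|---|
| Gaussian | $\nu-z$ | $2b$ | 0 |
| Gamma | $\nu/b-z$ | $2z/b$ | 1 |
| Beta | $\frac{\nu}{\nu+b}-z$ | $\frac{2}{\nu+b}z(1-z)$ | 2 |
| Laplace | $\nu-z$ | $2b\lvert z-\nu\rvert+2b^2$ | not a polynomial |

## III. Assessment Functions

### A. The SAF and the DAFs

Let $\alpha,\beta$ be $C^2$ functions of $S$. We abbreviate $\alpha(x,u(z),z)$ to $\alpha(y)$, and likewise for $\beta$. For $z\in\mathcal Z$, the SAF is

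$$
v(t,y)=\mathbb E\Big[\int_0^t\alpha(Y_s)\,ds+\beta(Y_t)\Big].
$$

Let $\Phi_sy=(\widetilde X_s,\widetilde Z_s)$ solve (1) with $\sigma=0$. Put $\widetilde S_s=(\widetilde X_s,u(\widetilde Z_s),\widetilde Z_s)$ and, when it exists, $\widehat S_s=\partial\widetilde S_s/\partial z$. The DAFs are

$$
\widetilde v_n(t,y)=\int_0^t\alpha_n(t-s,\Phi_sy)\,ds+\beta_n(\Phi_ty), \tag{3}
$$

where

$$
\alpha_0=\alpha,\qquad\beta_0=\beta,\qquad\alpha_{n+1}=D\widetilde v_n,\qquad\beta_{n+1}=0.
$$

**Remark 1:** The theorem in [1] does not display the time argument of $\alpha_n$. The transport equations in its Appendix B require the remaining time $t-s$, as in (3). Its Section IV-B uses the elapsed time $s$ instead, which gives wrong values (Section V-C below).

### B. The Original Statement

Assuming only that $\alpha,\beta\in C^2$, Theorem 1 of [1] asserts that

$$
v=\sum_{n=0}^\infty\widetilde v_n \tag{4}
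$$

and that

$$
\nabla_z^2\widetilde v_n=\int_0^t\widehat S_s^\top\,\nabla^2\alpha_n(t-s,\widetilde S_s)\,\widehat S_s\,ds+\widehat S_t^\top\,\nabla^2\beta_n(\widetilde S_t)\,\widehat S_t. \tag{5}
$$

In (5), each $\alpha_n$ with $n\ge1$ is viewed as a function of $S$ that does not depend on the control block. Section V disproves both assertions in this generality.

## IV. The Corrected Expansion

### A. Series Expansion for Polynomial Diffusions

**Assumption 1:** The drift $\mu$ is affine. The policy $u$ is a polynomial of degree at most $q$, where $q\ge1$. The entries of $a$ are polynomials of degree at most $d$, where $d\in\{0,1,2\}$.

Give the monomial $x^jz^k$ the *weight* $q|j|+|k|$. Let $\Pi_m$ be the finite-dimensional space spanned by the monomials of weight at most $m$. Let $\|p\|$ be the sum of the absolute values of the coefficients of a polynomial $p$. Let $c$ be the sum of the norms of the polynomial coefficients of $L$ and $D$.

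Call a function $f(y)$ *admissible* if $f=\sum_{m\ge1}f^{(m)}$, with $f^{(m)}\in\Pi_m$, and for every $K\ge1$,

$$
\sum_{m\ge1}\omega_m(K)\,\|f^{(m)}\|<\infty,\qquad
\omega_m(K)=\begin{cases}(K\sqrt m)^m,&d=0,\\ (Km)^m,&d=1,\\ K^{m^2},&d=2.\end{cases} \tag{6}
$$

Every polynomial in $S$ is admissible. This includes all the objective and constraint functions used in [1].

**Theorem 1:** Suppose that Assumption 1 holds and that $\alpha,\beta$ are admissible.

(a) The SAF is finite, every DAF is defined, and (4) holds. The convergence is absolute, and uniform on bounded sets of $(t,y)$.

(b) If $\alpha,\beta\in\Pi_m$ with $m\ge1$, then

$$
\Big|v-\sum_{n=0}^N\widetilde v_n\Big|\le G\,\big(\|\beta\|+t\|\alpha\|\big)\,e^{cmt}\,\frac{(cm^2t)^{N+1}}{(N+1)!}. \tag{7}
$$

Here $G<\infty$ is the supremum of $\mathbb E|p(Y_s)|$ over $s\le t$ and monomials $p\in\Pi_m$. If also $d\le1$, then $\widetilde v_n=0$ for $n\ge m$.

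(c) If $u$ is affine, then (5) holds.

The proof is in Appendix A. By part (b), the first-order approximation $\widetilde v_0+\widetilde v_1$ is exact for quadratic costs and affine policies in the Gaussian and gamma models.

The next result, proved in Appendix B, shows that none of the three rates in (6) can be relaxed in general.

**Proposition 1:** Let $Z$ be scalar, $\alpha=0$ and $\beta=\beta(z)$.

(a) Consider the Gaussian model with $\nu=0$, and let $\beta\in C^\infty(\mathbb R)$. Fix $t>0$. If $\sum_n\widetilde v_n(t,\cdot)$ converges locally uniformly for every $b>0$, then $\beta$ is admissible with $d=0$.

(b) Let $\mu=0$, $a=2z^d$ and $\mathcal Z=[0,\infty)$, with $d\in\{1,2\}$. Let $\beta$ be entire with nonnegative Taylor coefficients. If $\sum_n\widetilde v_n(t,1)$ converges for every $t>0$, then $\beta$ is admissible.

### B. Exact Objective and Constraints

The Laplace model lies outside Theorem 1. For affine policies and quadratic costs, however, the classical covariance formula for linear systems makes a series unnecessary.

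**Proposition 2:** Let $\mu$ be affine, and let $\sigma$ be as in Section II-A. Use the policy $U_t^0+F^\top Z_t$, where $U^0$ is deterministic, measurable and bounded. With $\bar a_s=\mathbb E\,a(Z_s)$,

$$
\mathbb ES_t=\widetilde S_t,\qquad \Sigma_t:=\operatorname{Cov}(S_t)=\int_0^t\widehat S_{t-s}\,\bar a_s\,\widehat S_{t-s}^\top\,ds. \tag{8}
$$

*Proof:* Subtract the noiseless equations from (1). The difference has linear drift with constant coefficients, so variation of constants gives
$$S_t-\widetilde S_t=\int_0^t\widehat S_{t-s}\,\sigma(Z_s)\,dW_s.$$
By (2), this integral has mean zero, and the Itô isometry gives its covariance. $\square$

For a quadratic $f$, it follows that $\mathbb Ef(S_t)=f(\widetilde S_t)+\frac12\operatorname{tr}(\nabla^2f\,\Sigma_t)$. The mean–variance constraints of [1] become
$$\kappa\sqrt{\phi^\top\Sigma_t\phi}+\phi^\top\widetilde S_t\le\bar\phi,\qquad\kappa\ge0.$$

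Both $\widetilde S$ and $\widehat S$ are affine in $(U^0,F)$, while $\bar a_s$ is positive semidefinite and independent of the policy. Thus the expected cost is convex when $f$ is convex. The square root is an $L^2$ norm of an affine function of $F$, so the constraints are convex too. The optimization problem therefore remains convex, although $\bar a_s$ must be computed once from the wind model.

### C. Comparison of the Proofs

The argument in [1] uses the Feynman–Kac equation, its complexification, a uniqueness claim for a coupled system, the Cauchy–Riemann equations, and an induction on parameter derivatives. The gap is in its Lemma 2. That lemma presupposes that $\partial_tw=(L+\epsilon D)w+\alpha$ has a solution, differentiable in $\epsilon$, for every complex $\epsilon$. For negative $\epsilon$ this is a backward diffusion equation, and no solution need exist.

The proof in Appendix A uses none of these steps. It computes the truncation error exactly, bounds it for polynomial costs, and sums over $m$ for admissible costs. It also yields the error bound (7).

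## V. Case Study: Failure of the Original Statement

In this section $Z$ is scalar and $\alpha=0$. The cost $\beta$ does not involve $X$, so the grid is arbitrary.

### A. Gaussian Wind

Let $\mu=-z$, $a=2b$ and $\theta_t=\frac b2(1-e^{-2t})$. For smooth $\beta$,

$$
\widetilde v_n(t,z)=\frac{\theta_t^n}{n!}\,\beta^{(2n)}(e^{-t}z). \tag{9}
$$

This is clear for $n=0$. If it holds for $n$, then (3), with $r=t-s$, gives

$$
\widetilde v_{n+1}(t,z)=\beta^{(2n+2)}(e^{-t}z)\int_0^tbe^{-2r}\,\frac{\theta_r^n}{n!}\,dr.
$$

Since $\theta_r'=be^{-2r}$, it holds for $n+1$.

*1) The series can diverge.* For $\beta(z)=1/(1+z^2)$, formula (9) gives
$$\widetilde v_n(t,0)=(-\theta_t)^n\,\frac{(2n)!}{n!}.$$
These terms are unbounded for every $t>0$ and $b>0$. This is an adaptation of Kovalevskaya's example [4].

*2) The series can converge to the wrong value.* Let $\beta$ be smooth and bounded, zero on $[-1,1]$, and positive elsewhere. The noiseless flow preserves $(-1,1)$, so every $\widetilde v_n$ vanishes there, by induction. But $Z_t$ is a nondegenerate Gaussian variable for $t>0$, so $v>0$. This example applies under either time convention in Remark 1.

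### B. Laplace Wind

Let $\mu=-z$, $a=2b|z|+2b^2$ and $\beta=z^2$. From (3),

$$
\widetilde v_0=e^{-2t}z^2,\qquad \widetilde v_1=2b|z|(e^{-t}-e^{-2t})+b^2(1-e^{-2t}).
$$

For $t>0$, the term $\widetilde v_2$ is undefined at $z=0$. On each open half-line, which the flow preserves, $\widetilde v_1$ is affine. Hence $\widetilde v_n=0$ for $n\ge2$ and $z\ne0$.

The density $\rho(z)=e^{-|z|/b}/(2b)$ satisfies $(a\rho)'=2\mu\rho$, so it is the normalized speed density of $Z$. The scale density is proportional to $1/(a\rho)$ and is not integrable at either end, so $Z$ is recurrent. The speed measure of a recurrent regular scalar diffusion is invariant [11, Ch. 23]. Therefore $\int v\rho\,dz=\int z^2\rho\,dz=2b^2$. Since $\int|z|\rho\,dz=b$, we obtain

$$
\int\Big(v-\sum_n\widetilde v_n\Big)\rho\,dz=b^2(1-e^{-t})^2.
$$

Thus, for every $t>0$, (4) fails on a set of initial values of positive measure. As $t\to\infty$, the series recovers only half of the stationary variance.

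### C. The Time Argument and the Hessian Formula

Take the gamma model with $\mu=1-z$ and $a=2z$. Let $\beta=z^2$ and start at $z=0$. By (8), the variance of $Z_t$ is

$$
\int_0^t2e^{-2(t-s)}(1-e^{-s})\,ds=(1-e^{-t})^2.
$$

This equals $\widetilde v_1$ as defined in (3), and it tends to $1$. The elapsed-time convention gives $\int_0^t2e^{-2s}(1-e^{-s})\,ds$, which tends to $1/3$.

Finally, take the Gaussian model with $\mu=-z$ and the policy $u(z)=z^2$. Let $\beta(S)$ be the control coordinate of $S$. Then $\widetilde v_0=e^{-2t}z^2$, while the right side of (5) vanishes for $n=0$. So Theorem 1(c) does not extend to quadratic policies.

## VI. Conclusion

The expansion in [1] does not hold for general $C^2$ costs, nor for quadratic costs under Laplace wind. It holds under Assumption 1 for admissible costs, by Itô's formula and a finite-dimensional estimate. For affine drift, affine policies and convex quadratic costs, formula (8) gives an exact convex formulation for all four wind models.

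## Appendix A: Proof of Theorem 1

The first lemma computes the truncation error and does not need Assumption 1. Call $f(t,y)$ *regular* if $f$, $\partial_tf$, $\nabla_yf$ and $\nabla_y^2f$ are continuous and grow at most polynomially in $y$, uniformly for bounded $t$.

**Lemma 1:** If $\alpha,\beta$ have polynomial growth and $\widetilde v_0,\dots,\widetilde v_N$ are regular, then

$$
v(t,y)-\sum_{n=0}^N\widetilde v_n(t,y)=\mathbb E\int_0^t(D\widetilde v_N)(t-s,Y_s)\,ds. \tag{10}
$$

*Proof:* By (3) and the flow property, for $0\le h\le t$,

$$
\widetilde v_n(t,y)=\int_0^h\alpha_n(t-s,\Phi_sy)\,ds+\widetilde v_n(t-h,\Phi_hy).
$$

Differentiating at $h=0$ gives $\partial_t\widetilde v_n=L\widetilde v_n+\alpha_n$. Since $\alpha_{n+1}=D\widetilde v_n$, the partial sum $V=\sum_{n\le N}\widetilde v_n$ satisfies

$$
(L+D-\partial_t)V=\sum_{n=0}^N(\alpha_{n+1}-\alpha_n)=D\widetilde v_N-\alpha,\qquad V(0,\cdot)=\beta.
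$$

Apply Itô's formula to $s\mapsto V(t-s,Y_s)$. The stochastic integral has mean zero by (2), so

$$
\mathbb E\beta(Y_t)-V(t,y)=\mathbb E\int_0^t\big[(D\widetilde v_N)(t-s,Y_s)-\alpha(Y_s)\big]\,ds.
$$

This is (10). $\square$

The second lemma bounds the DAFs. For $R\ge1$ and $p=\sum p_{jk}x^jz^k$, put

$$
\|p\|_R=\sum|p_{jk}|\,R^{q|j|+|k|}.
$$

This norm is submultiplicative, and $\|p\|\le\|p\|_R\le R^m\|p\|$ on $\Pi_m$. Only $R=1$ is needed for polynomial costs.

**Lemma 2:** Under Assumption 1, if $\alpha,\beta\in\Pi_m$, then every $\widetilde v_n$ is a smooth function of $t$ with values in $\Pi_m$, and

$$
\|\widetilde v_n(t)\|_R\le\big(\|\beta\|_R+t\|\alpha\|_R\big)\,e^{cmt}\,\frac{(cm^2R^{d-2}t)^n}{n!}. \tag{11}
$$

*Proof:* The derivatives $\partial_{x_i}$ and $\partial_{z_i}$ lower weights by $q$ and $1$. On $\Pi_m$, their operator norms are at most $mR^{-q}$ and $mR^{-1}$. In $L$ and $D$, the coefficients of $\partial_{x_i}$, $\partial_{z_i}$ and $\partial_{z_i}\partial_{z_j}$ lie in $\Pi_q$, $\Pi_1$ and $\Pi_d$, respectively. Hence $L$ and $D$ are matrices acting on $\Pi_m$, with

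$$
\|L\|_R\le cm,\qquad\|D\|_R\le cm^2R^{d-2}. \tag{12}
$$

For $p\in\Pi_m$, the function $s\mapsto(e^{(t-s)L}p)(\Phi_sy)$ has zero derivative. Thus $p\circ\Phi_t=e^{tL}p$, and (3) becomes

$$
\widetilde v_0(t)=e^{tL}\beta+\int_0^te^{sL}\alpha\,ds,\qquad
\widetilde v_{n+1}(t)=\int_0^te^{(t-s)L}D\widetilde v_n(s)\,ds. \tag{13}
$$

Since $\|e^{sL}\|_R\le e^{cms}$, the lemma follows by induction on $n$. $\square$

*Proof of Theorem 1:*

*1) Polynomial costs.* Let $\alpha,\beta\in\Pi_m$. By Lemma 2, the DAFs are regular, and their series converges absolutely and uniformly on bounded sets. By (10) and (12), the truncation error is at most

$$
G\,cm^2\int_0^t\|\widetilde v_N(s)\|\,ds.
$$

Inserting (11) with $R=1$ gives (7), and letting $N\to\infty$ gives (4).

If $d\le1$, then $D$ lowers weights by at least one, while $e^{tL}$ preserves each $\Pi_k$. By (13), $\widetilde v_{m-1}(t)\in\Pi_1$. Since $D$ annihilates $\Pi_1$, all later terms vanish. This proves (b), and (a) for polynomial costs.

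*2) Admissible costs.* Let $v^{(m)}$ and $\widetilde v_n^{(m)}$ correspond to the costs $(\alpha^{(m)},\beta^{(m)})$. Put $\gamma_m=\|\alpha^{(m)}\|+\|\beta^{(m)}\|$. Fix $T>0$ and $r\ge1$, and let $\Omega$ be the set of $(t,y)$ with $0\le t\le T$, $y$ complex, and all $|y_i|\le r$. On $\Omega$, we have $|p(y)|\le r^m\|p\|$ for $p\in\Pi_m$.

Use (11) with $R=\sqrt m$, $m$ or $1$, according as $d=0$, $1$ or $2$. Then $m^2R^{d-2}$ equals $m$, $m$ or $m^2$, and summing over $n$ gives

$$
\sum_n\sup_\Omega|\widetilde v_n^{(m)}|\le\gamma_m\,\omega_m(K),\qquad K=(1+T)\,r\,e^{2cT}. \tag{14}
$$

By (6), the double series $\sum_{m,n}\widetilde v_n^{(m)}$ converges absolutely and uniformly on $\Omega$, as do the series for $\alpha$ and $\beta$. Since $r$ is arbitrary, Cauchy's estimates allow termwise differentiation in $y$. Induction in (3) now gives $\widetilde v_n=\sum_m\widetilde v_n^{(m)}$. By step 1,

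$$
\sum_n\widetilde v_n=\sum_mv^{(m)}.
$$

It remains to identify the right side with $v$. Take an initial value with all $|y_i|\le r$, and a monomial $p\in\Pi_m$. Step 1 and (14), applied to the costs $(0,p^2)$ in $\Pi_{2m}$, give

$$
\mathbb E|p(Y_s)|\le\big(\mathbb E\,p(Y_s)^2\big)^{1/2}\le\omega_{2m}(K)^{1/2}\le\omega_m(2K^2),\qquad s\le T.
$$

Therefore

$$
\sum_m\sup_{s\le T}\mathbb E\big[|\alpha^{(m)}(Y_s)|+|\beta^{(m)}(Y_s)|\big]\le\sum_m\gamma_m\,\omega_m(2K^2)<\infty.
$$

By Fubini's theorem, $v$ is finite and equals $\sum_mv^{(m)}$. This proves (a).

*3) The Hessian formula.* If $u$ is affine, then $\widetilde S_s$ is affine in $z$, with derivative $\widehat S_s$. Differentiating (3) twice gives (5). $\square$

## Appendix B: Proof of Proposition 1

(a) This is the classical growth argument for the heat equation. As $b$ varies, $\theta_t$ takes every positive value. The terms of a locally uniformly convergent series of continuous functions are uniformly bounded on compact sets. By (9), for each $\theta\ge1$ and each interval $I=[-r,r]$, there is thus a constant $M$ with

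$$
\sup_I|\beta^{(2n)}|\le M\,n!\,\theta^{-n}\qquad\text{for all }n.
$$

The mean value theorem gives $\sup_I|f'|\le r^{-1}\sup_I|f|+2r\sup_I|f''|$, which controls the odd derivatives. Hence $\sup_I|\beta^{(m)}|\le M'\lceil m/2\rceil!\,\theta^{-m/2}$, with $M'$ independent of $m$. Using $\lceil m/2\rceil!\le m^{m/2}$ and $m!\ge(m/e)^m$, we get

$$
\frac{\sup_I|\beta^{(m)}|}{m!}\le M'\Big(\frac e{\sqrt{\theta m}}\Big)^m,\qquad m\ge1.
$$

So $\beta$ equals its Taylor series at $0$ on every $I$. Taking $\sqrt\theta>eK$ gives (6).

(b) Write $\beta=\sum_m\lambda_mz^m$, with $\lambda_m\ge0$. Here $D=z^d\partial_z^2$ and $\widetilde v_n=t^nD^n\beta/n!$. All contributions at $z=1$ are nonnegative, so they may be summed in any order.

For $d=1$, we have $D^{m-1}z^m=m!\,(m-1)!\,z$. Thus

$$
\sum_n\widetilde v_n(t,1)\ge\sum_{m\ge1}\lambda_m\,m!\,t^{m-1}\ge\frac1t\sum_{m\ge1}\lambda_m\Big(\frac{tm}e\Big)^m.
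$$

For $d=2$, we have $Dz^m=m(m-1)z^m$. Thus

$$
\sum_n\widetilde v_n(t,1)=\sum_m\lambda_m\,e^{m(m-1)t}.
$$

In each case, finiteness for every $t>0$ implies (6). $\square$
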